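\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}

\title{Distance to a Target Set by Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Trustworthy Actionable Perturbations} (TAP), introduced by Friedbaum, Adiga and Tandon, move the class probabilities of an input toward a \textit{target set}. The method rests on their theorem that the $f$-divergence to this set has a four-piece closed form and is continuously differentiable. We give a short proof of the whole theorem. One mixture of probability vectors establishes all four pieces, with no multipliers or derivatives, and one observation about ratios shows that the pieces join smoothly. The formula holds for every convex $f$, including total variation. We also show that their generalization bound for the TAP verifier needs additional hypotheses, and give a short proof under those hypotheses.
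\end{abstract}

\section{Introduction}

A person who receives an unfavorable decision from a machine learning classifier will want to know what to change. A rejected loan applicant, for example, can be shown a \textit{counterfactual}: a nearby application that would have been accepted \citep{wachter}. Acceptance may be the wrong goal, since the applicant may want an $80\%$ chance of repaying on time and at most a $5\%$ chance of default. \citet{tap} encode such goals as a \textit{target set} of probability vectors. They create \textit{Trustworthy Actionable Perturbations} (TAP) by gradient descent on the divergence to this set, and check the result with a separately trained \textit{verifier}.

The theorem that makes the descent possible, their Theorem 2.2, is our main subject. It gives the divergence in closed form and asserts that it is continuously differentiable. Their proof, the only one we know of, verifies the Karush--Kuhn--Tucker (KKT) conditions in three cases and then makes twelve checks along the boundaries between the pieces. Among related results, \citet{fauss} give optimality conditions under band constraints, \citet{baaj} compute a Kullback--Leibler (KL) projection onto one probability constraint by rescaling, and \citet{geenens} study differentiability of projections for smooth, strictly convex $f$. We make three contributions.

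\underline{One Argument for Four Regions}: Our minimizers are those of \citet{tap}. We observe that the inequalities defining each region say that its minimizer is feasible, and that releasing any one of its equality constraints leads to a violation of that constraint. This is the optimality rule of \citet{theil} for quadratic programs, which \citet{boot} derived from the KKT conditions. We prove optimality directly, using one convex combination.

\underline{Smoothness from Ratios}: Passing between neighboring regions splits a block of classes in two. On the common boundary the split leaves the likelihood ratio unchanged, and this ratio determines both the value and the gradient. This replaces the twelve boundary checks.

\underline{A Corrected Verifier Bound}: The other theorem of \citet{tap}, their Theorem 2.3, is false in the generality in which it is printed. We prove its rate for Lipschitz verifiers on a bounded domain of dimension at least three. The tools are known: Lipschitz test functions for each class, as in transport-based generalization bounds \citep{chuang}, and the multiscale estimate of \citet{dudley}; see also \citet{weed} and \citet{kloeckner}.

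\section{Target Sets and Verifiers}

\textbf{Problem Setting:} Let $\cY$ be the simplex of probability vectors on $k$ classes, and write $\y(E)=\sum_{i\in E}y_i$. Fix disjoint sets $\cW\neq\emptyset$ and $\cU$ of desirable and undesirable classes, and thresholds $0<p,q<1$. The target set and the distance to it are
\[
T=\{\z\in\cY \mid \z(\cW)\ge p,\ \z(\cU)\le q\},\qquad
d_\cY(\y,T)=\inf_{\z\in T}D_f(\y\|\z).
\]
Here $D_f(\y\|\z)=\sum_i z_if(y_i/z_i)$, where $f:(0,\infty)\to\mathbb{R}$ is convex and $f(1)=0$. As usual, $f(0)$ and the terms with $z_i=0$ are defined as limits and may be $+\infty$.

\textbf{The Four Regions:} Put $w=\y(\cW)$ and $u=\y(\cU)$. The regions of \citet{tap} are
\begin{align*}
A&:\ w\ge p,\quad u\le q, &
B&:\ w<p,\quad \frac uq\le\frac{1-w}{1-p},\\
C&:\ u>q,\quad \frac wp\ge\frac{1-u}{1-q}, &
D&:\ \frac uq>\frac{1-w}{1-p},\quad \frac wp<\frac{1-u}{1-q}.
\end{align*}
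For $p+q<1$ they partition the $(w,u)$-plane into four sectors around $(p,q)$, shown in Figure~\ref{fig:regions}. For $p+q\ge1$ the second constraint of $T$ is redundant, $A=\{w\ge p\}$ and $B=\{w<p\}$ already cover $\cY$, and we discard $C$ and $D$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.8]
\draw[->] (0,0)--(1.1,0) node[right]{$w$};
\draw[->] (0,0)--(0,1.1) node[above]{$u$};
\draw (1,0)--(0,1);
\draw[thick] (.4,0)--(.4,.25)--(.75,.25);
\draw[thick] (0,.4167)--(.4,.25)--(0,1);
\fill (.4,.25) circle (.013);
\node at (.6,.11){$A$};
\node at (.18,.15){$B$};
\node at (.45,.39){$C$};
\node at (.12,.53){$D$};
\end{tikzpicture}
\caption{The regions are separated by the segments from $(p,q)$ to $(p,0)$, $(0,\frac{q}{1-p})$, $(0,1)$ and $(1-q,q)$.}
\label{fig:regions}
\end{figure}

\begin{theorem}\label{thm:main}
For every convex $f$ with $f(1)=0$ and every $\y\in\cY$,
\begin{equation}\label{eq:closed}
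d_\cY(\y,T)=
\begin{cases}
0 & \text{if }\y\in A,\\[2pt]
pf\big(\frac wp\big)+(1-p)f\big(\frac{1-w}{1-p}\big) & \text{if }\y\in B,\\[4pt]
qf\big(\frac uq\big)+(1-q)f\big(\frac{1-u}{1-q}\big) & \text{if }\y\in C,\\[4pt]
pf\big(\frac wp\big)+qf\big(\frac uq\big)+(1-p-q)f\big(\frac{1-w-u}{1-p-q}\big) & \text{if }\y\in D.
\end{cases}
\end{equation}
If $f$ is $C^1$ on $[0,\infty)$, then $d_\cY(\cdot,T)$ is $C^1$ on all of $\cY$. If $f$ is $C^1$ only on $(0,\infty)$, then $d_\cY(\cdot,T)$ is $C^1$ on $\{\y\in\cY\mid w>0\}$, which contains the interior of $\cY$.
\end{theorem}

This contains Theorem 2.2 of \citet{tap}, which assumes that $f$ is twice differentiable. By Jensen's inequality, each line of \eqref{eq:closed} is the minimum divergence when certain constraints are imposed as equalities. We mix an arbitrary point of $T$ with at most two other vectors so that it satisfies those equalities, and then apply convexity. The complete proof is in Appendix~\ref{app:main}.

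\begin{remark}
The restriction $w>0$ cannot be dropped when $f'(0)=-\infty$, as for KL divergence, because the second line of \eqref{eq:closed} then has infinite slope at $w=0$. A target with only the constraint $\z(\cU)\le q$ is also covered: take $\cW=\cU^c$ and $p=1-q$.
\end{remark}

\textbf{Generalization of the Verifier:} A verifier $V:\cX\times\cX\to[0,1]$ predicts whether two inputs share a class. Let $\cD_i$ be the distribution of class $i$ on $\cX\subset\mathbb{R}^d$, with $k\ge2$. The sample $\cS$ consists of $n$ independent points, $m=n/k\ge2$ from each $\cD_i$. Given a loss $0\le\ell\le B_\ell$, put $h_{ij}(\x,\x')=\ell(\mathbf{1}[i=j],V(\x,\x'))$. The true risk is
\[
R(V)=\sum_{i,j}c_{ij}\int h_{ij}\,d(\cD_i\otimes\cD_j),\qquad
c_{ii}=\frac1k,\qquad c_{ij}=\frac1{k(k-1)}\quad(i\ne j).
\]
The empirical risk $\hat R_\cS(V)$ replaces each integral by the average over ordered pairs of distinct observations from classes $i$ and $j$.\footnote{For $i=j$ there are $m^2-m$ pairs. \citet{tap} print $m^2-n$; the unbiasedness that they assert requires $m^2-m$.}

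\begin{theorem}\label{thm:pac}
Let $\cX\subset[0,1]^d$ with $d\ge3$. Suppose that, for every $V$ in a class $\cV$, the functions $h_{ij}$ are $L$-Lipschitz in each argument for the maximum norm. Then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:pac}
\sup_{V\in\cV}\big|R(V)-\hat R_\cS(V)\big|
\le 44L\Big(\frac kn\Big)^{1/d}+\frac{B_\ell k}{n}+B_\ell\sqrt{\frac{8\log(1/\delta)}{n}}.
\end{equation}
In particular, for fixed $L,B_\ell,\delta$ and $n>k^2$, the gap is $\mathcal{O}\big((k/\sqrt{n^2-k^2n})^{1/d}\big)$.
\end{theorem}

The proof, in Appendix~\ref{app:pac}, replaces the two distributions in each integral by their empirical versions one at a time. It needs no independence between pairs.

\begin{remark}
\citet{tap} state this rate with no restriction on $\cV$ or $d$, although the complexity estimate they cite concerns Lipschitz functions on a bounded space \citep{gottlieb}. Appendix~\ref{app:examples} shows that the rate fails for unrestricted $\cV$, and for Lipschitz classes when $d\le2$. Their argument also treats overlapping pairs as independent, which produces a $\delta$-term of order $k/n$ in their appendix. We do not obtain that term. Ours has order $n^{-1/2}$ and is still dominated by the stated rate.
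\end{remark}

\textbf{Concluding Remarks:} The closed form for the TAP distance is a consequence of convexity alone, and its smoothness needs only one derivative of $f$. In particular, \eqref{eq:closed} can be used with total variation, which the original hypothesis excludes.

\begin{thebibliography}{99}\small

\bibitem[Ajtai et~al.(1984)]{akt}
Ajtai, M., Koml\'os, J., and Tusn\'ady, G. On optimal matchings. \textit{Combinatorica}, 4:259--264, 1984.

\bibitem[Baaj and Marquis(2026)]{baaj}
Baaj, I. and Marquis, P. Probabilistic classification from possibilistic data: computing Kullback--Leibler projection with a possibility distribution. arXiv:2604.01939, 2026.

\bibitem[Boot(1961)]{boot}
Boot, J. C. G. Notes on quadratic programming: the Kuhn--Tucker and Theil--van de Panne conditions, degeneracy, and equality constraints. \textit{Management Science}, 8(1):85--98, 1961.

\bibitem[Chuang et~al.(2021)]{chuang}
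Chuang, C.-Y., Mroueh, Y., Greenewald, K., Torralba, A., and Jegelka, S. Measuring generalization with optimal transport. arXiv:2106.03314, 2021.

\bibitem[Dudley(1969)]{dudley}
Dudley, R. M. The speed of mean Glivenko--Cantelli convergence. \textit{Annals of Mathematical Statistics}, 40:40--50, 1969.

\bibitem[Fauss and Zoubir(2017)]{fauss}
Fauss, M. and Zoubir, A. M. On the minimization of convex functionals of probability distributions under band constraints. arXiv:1703.06128, 2017.

\bibitem[Friedbaum et~al.(2024)]{tap}
Friedbaum, J., Adiga, S., and Tandon, R. Trustworthy actionable perturbations. In \textit{ICML}, PMLR 235:14006--14034, 2024. arXiv:2405.11195.

\bibitem[Geenens et~al.(2024)]{geenens}
Geenens, G., Kojadinovic, I., and Martini, T. On the differentiability of $\phi$-projections in the discrete finite case. arXiv:2407.05997, 2024.

\bibitem[Gottlieb et~al.(2016)]{gottlieb}
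Gottlieb, L.-A., Kontorovich, A., and Krauthgamer, R. Adaptive metric dimensionality reduction. \textit{Theoretical Computer Science}, 620:105--118, 2016.

\bibitem[Kloeckner(2018)]{kloeckner}
Kloeckner, B. Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038, 2018.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C. On the method of bounded differences. In \textit{Surveys in Combinatorics}, pp.\ 148--188, 1989.

\bibitem[Theil and van~de Panne(1960)]{theil}
Theil, H. and van de Panne, C. Quadratic programming as an extension of classical quadratic maximization. \textit{Management Science}, 7(1):1--20, 1960.

\bibitem[Wachter et~al.(2017)]{wachter}
Wachter, S., Mittelstadt, B., and Russell, C. Counterfactual explanations without opening the black box: automated decisions and the GDPR. arXiv:1711.00399, 2017.

\bibitem[Weed and Bach(2017)]{weed}
Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. arXiv:1707.00087, 2017.

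\end{thebibliography}

\appendix
\section{Appendix}

Section~\ref{app:main} proves the main theorem and uses nothing from the later sections. Section~\ref{app:pac} proves the verifier bound, and Section~\ref{app:examples} gives the counterexamples.

\subsection{Proof of Theorem \ref{thm:main} (Closed form and smoothness of $d_\cY$)}\label{app:main}

Write the constraints of $T$ as $s_1,s_2\ge0$, where $s_1(\z)=\z(\cW)-p$ and $s_2(\z)=q-\z(\cU)$. For $J\subset\{1,2\}$, let $H_J$ be the set of $\z\in\cY$ with $s_j(\z)=0$ for all $j\in J$. Membership in $H_J$ prescribes a mass $\pi_E$ for each block $E$ of a partition of the classes. We index the regions by $J$ as follows.
\begin{center}
\begin{tabular}{ccll}
\toprule
Region & $J$ & Blocks $E$ & Masses $\pi_E$\\
\midrule
$A$ & $\emptyset$ & $\{1,\dots,k\}$ & $1$\\
$B$ & $\{1\}$ & $\cW,\ \cW^c$ & $p,\ 1-p$\\
$C$ & $\{2\}$ & $\cU,\ \cU^c$ & $q,\ 1-q$\\
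$D$ & $\{1,2\}$ & $\cW,\ \cU,\ (\cW\cup\cU)^c$ & $p,\ q,\ 1-p-q$\\
\bottomrule
\end{tabular}
\end{center}
On region $J$, the right side of \eqref{eq:closed} is $F_J(\y)=\sum_E\pi_E\,f\big(\y(E)/\pi_E\big)$.

\medskip
\textbf{Step 1: Rescaling.} Fix $\y$ in region $J$, and let $I\subset J$. Jensen's inequality on each block, with weights $z_i/\pi_E$, gives
\begin{equation}\label{eq:jensen}
D_f(\y\|\z)\ge F_I(\y)\qquad\text{for all }\z\in H_I.
\end{equation}
Equality holds at the vector $\z^I$ obtained by rescaling $\y$ on each block to have mass $\pi_E$. By the inequalities defining region $J$, only the block containing $\cW$ can have $\y(E)=0$; in that case we put its mass $\pi_E$ on one class of $\cW$. Since $\z^J\in H_I$, we have $F_I(\y)\le F_J(\y)$.

Now $\z^\emptyset=\y$, and
\[
s_2(\z^{\{1\}})=q-\frac{1-p}{1-w}\,u,\qquad
s_1(\z^{\{2\}})=\frac{1-q}{1-u}\,w-p.
\]
(At the corner $u=1$ of $C$, the last value is instead $1-q-p>0$.) So the inequalities defining region $J$ say that
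\begin{equation}\label{eq:rule}
\z^J\in T\qquad\text{and}\qquad s_j(\z^{J\setminus j})<0\quad\text{for each }j\in J.
\end{equation}

\textbf{Step 2: Mixing.} Let $\z\in T$. By \eqref{eq:rule}, for each $j\in J$ there is a $\lambda_j\ge0$ with $s_j(\z)+\lambda_js_j(\z^{J\setminus j})=0$. Put
\[
\Lambda=\sum_{j\in J}\lambda_j,\qquad
\z'=\frac{1}{1+\Lambda}\Big(\z+\sum_{j\in J}\lambda_j\z^{J\setminus j}\Big).
\]
For $j\in J$, the function $s_j$ is affine and vanishes at $\z^{J\setminus i}$ when $i\neq j$. Hence $\z'\in H_J$. By \eqref{eq:jensen} and the convexity of $D_f(\y\|\cdot)$,
\[
(1+\Lambda)F_J(\y)\le(1+\Lambda)D_f(\y\|\z')
\le D_f(\y\|\z)+\sum_{j\in J}\lambda_jF_{J\setminus j}(\y)
\le D_f(\y\|\z)+\Lambda F_J(\y).
\]
Thus $D_f(\y\|\z)\ge F_J(\y)$. (If $F_J(\y)=\infty$, then $w=0$ and $f(0)=\infty$, and $D_f(\y\|\z)=\infty$ because $\z(\cW)>0$.) The point $\z^J\in T$ attains this bound, which proves \eqref{eq:closed}.

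\medskip
\textbf{Step 3: Smoothness.} Suppose $f$ is $C^1$ on $[0,\infty)$. Then each $F_J$ is $C^1$, with
\[
\partial F_J/\partial y_i=f'\big(\y(E)/\pi_E\big)\qquad\text{for }i\in E.
\]
The closed regions overlap only on the boundaries between neighbors $J\setminus j$ and $J$, whose partitions differ by splitting one block in two. The equations of these boundaries are
\[
\frac wp=1,\qquad \frac uq=1,\qquad \frac uq=\frac{1-w}{1-p},\qquad \frac wp=\frac{1-u}{1-q}.
\]
Each says that one part has the same ratio $\y(E)/\pi_E$ as the whole block. Since $\y$ and $\pi$ are additive, the other part has that ratio too. The split therefore changes neither the value nor the gradient.

So the gradients on the finitely many closed regions form one continuous map $G$. Every $\y'$ close enough to $\y$ shares some closed region $J$ with it, and then
\[
d_\cY(\y',T)-d_\cY(\y,T)=F_J(\y')-F_J(\y)=G(\y)\cdot(\y'-\y)+o(\|\y'-\y\|).
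\]
Hence $d_\cY(\cdot,T)$ is $C^1$. If $f$ is $C^1$ only on $(0,\infty)$, the same argument applies on $\{w>0\}$, because there every block of a closed region has positive mass. For $D$ this follows from $w\le\frac{p}{1-q}(1-u)<1-u$ and $u\ge\frac{q}{1-p}(1-w)>0$; for the other regions it is immediate. \qed

\subsection{Proof of Theorem \ref{thm:pac} (Generalization bound for the verifier)}\label{app:pac}

Let $\Phi$ be the left side of \eqref{eq:pac} and $\hat\cD_i$ the empirical distribution of class $i$. Put
\[
Z_i=\sup\Big\{\Big|\int g\,d(\cD_i-\hat\cD_i)\Big| \ :\ g\text{ is $1$-Lipschitz on }\cX\Big\}.
\]

\textbf{Step 1: From pairs to points.} Integrating $h_{ij}$ in one argument against any probability measure leaves an $L$-Lipschitz function of the other. Replacing one factor at a time gives, for every sample,
\[
\Big|\int h_{ij}\,d(\cD_i\otimes\cD_j-\hat\cD_i\otimes\hat\cD_j)\Big|\le L(Z_i+Z_j).
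\]
When $i=j$, deleting the $m$ diagonal pairs changes the empirical average by at most $B_\ell/m$. Each row and column of $(c_{ij})$ sums to $2/k$, so
\begin{equation}\label{eq:pairs}
\Phi\le\frac{4L}{k}\sum_iZ_i+\frac{B_\ell}{m}.
\end{equation}

\textbf{Step 2: Dyadic cubes.} At level $r$, partition $[0,1]^d$ into $2^{rd}$ dyadic cubes $Q$, and fix a point of $\cX$ in each cube that meets $\cX$. For a $1$-Lipschitz $g$, let $g_r$ be constant on each cube and agree with $g$ at that point. Then $g_0$ is constant, $|g-g_r|\le2^{-r}$ and $|g_r-g_{r-1}|\le2^{1-r}$. Telescoping up to level $t$ gives
\[
Z_i\le2^{1-t}+\sum_{r=1}^t2^{1-r}\sum_{Q\text{ of level }r}\big|\cD_i(Q)-\hat\cD_i(Q)\big|.
\]
By the binomial variance and Cauchy--Schwarz, the inner sum has expectation at most $\sum_Q\sqrt{\cD_i(Q)/m}\le\sqrt{2^{rd}/m}$. Take $t=\lfloor d^{-1}\log_2m\rfloor$. Since $d\ge3$,
\[
\mathbb{E}Z_i\le2^{1-t}+\frac{2}{\sqrt m}\sum_{r=1}^t2^{r(d/2-1)}
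\le\Big(4+\frac{2}{1-2^{-1/2}}\Big)m^{-1/d}\le11\,m^{-1/d}.
\]
By \eqref{eq:pairs}, $\mathbb{E}\Phi\le44Lm^{-1/d}+B_\ell/m$.

\medskip
\textbf{Step 3: Concentration.} Suppose a function of $n$ independent variables changes by at most $c$ when any one variable is changed. Then, with probability at least $1-\delta$, it exceeds its mean by at most $c\sqrt{n\log(1/\delta)/2}$ \citep{mcdiarmid}. The pairs containing a given observation have total weight $4/n$ in $\hat R_\cS$, so this applies to $\Phi$ with $c=4B_\ell/n$ and gives \eqref{eq:pac}. Each term of \eqref{eq:pac} is $\mathcal{O}((k/n)^{1/d})$, and $k/n\le k/\sqrt{n^2-k^2n}$. \qed

\subsection{Counterexamples to the Unrestricted Verifier Bound}\label{app:examples}

Take $k=2$, so that the rate in question has order $n^{-1/d}$, and take $\ell(z,v)=|z-v|$. Let $K=[0,\frac12]^d$ and $\cX=K\cup\{(1,\dots,1)\}$. Let $\cD_1$ be uniform on $K$, and let $\cD_2$ be the point mass at $(1,\dots,1)$. For $g:K\to[0,1]$, set $V_g(\x,\x')=g(\x)$ on $K\times K$ and $V_g=0$ elsewhere. Then
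\[
\big|R(V_g)-\hat R_\cS(V_g)\big|=\frac12\Big|\int g\,d(\cD_1-\hat\cD_1)\Big|.
\]

\textbf{Unrestricted Classes:} If all measurable $g$ are allowed, the indicator of the sample gives a gap of $1/2$ for every $n$ and $d$.

\textbf{Low Dimensions:} If $g$ ranges over the $1$-Lipschitz functions, the Lipschitz hypothesis holds with $L=2$ and the gap is $Z_1/2$. For $d=1$, the choice $g(x)=x$ and the central limit theorem give $\mathbb{P}(Z_1\le M/n)\to0$ for every constant $M$.

For $d=2$, \citet{akt} proved that the optimal matching between two independent uniform samples of size $m$ in a square has average edge length at least $c\sqrt{\log m/m}$, for some $c>0$, with probability tending to one. By Kantorovich duality, this average is at most the sum of two independent copies of $Z_1$. Hence $\mathbb{P}(Z_1\le Mn^{-1/2})\to0$ for every $M$.

\end{document}
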